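# A lower bound for the Lipschitz constant in the control of the three-dimensional Stokes–Cahn–Hilliard–Oono equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the state of the Stokes–Cahn–Hilliard–Oono system with quartic potential depends on a body force. The initial data and the time horizon are fixed, and distances are measured in the $L^2$ norms of the tracking functional. In two dimensions the dependence is Lipschitz, with a constant independent of the size of the force. In three dimensions this fails for every nonconstant initial order parameter. Among forces doing work at most $W$, the best constant is then $\exp(W^{1/2+o(1)})$. On the $L^2$ ball of radius $K$ it lies between $\exp(K^{1/4-o(1)})$ and $\exp(CK^{1/2})$. The lower bounds come from smooth, exponentially close forces whose states are a fixed distance apart.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a smooth bounded domain and $Q=(0,T)\times\Omega$. Kundu [8] studies the minimization of

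$$J(\theta)=\frac12\int_Q|v-v_d|^2+\frac12\int_Q|u-u_d|^2+\frac\beta2\int_Q|\theta|^2$$

over solenoidal forces $\theta$ with box constraints, subject to

$$\begin{aligned}
&\partial_tv-\mu\Delta v+\nabla \mathrm p=-\lambda u\nabla w+\theta,\qquad \nabla\cdot v=0&&\text{in }Q,\\
&\partial_tu+v\cdot\nabla u+\alpha u=\Delta w,\qquad w=-\Delta u+u^3-u&&\text{in }Q,\\
&v=0,\qquad \partial_{\vec n}u=\partial_{\vec n}w=0&&\text{on }(0,T)\times\partial\Omega,\\
&v(0)=v_0,\qquad u(0)=u_0&&\text{in }\Omega.
\end{aligned}\tag{P}$$

Here $v$ is the velocity, $u$ the order parameter and $w$ the chemical potential. The term $\alpha u$ goes back to Oono and Puri [12].

The optimality theory in [8] rests on a Lipschitz estimate for the control to state operator on the set $\|\theta\|_{L^2(Q)}\le K$ [8, Theorem 3]. Its proof takes $\mu>\lambda$, and its constant is a Gronwall exponential depending on $K$. We ask how far this constant can be improved. For a set $\mathcal U$ of controls, let $\operatorname{Lip}(\mathcal U)$ be the best constant in

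$$\|v_1-v_2\|_{L^2(Q)}+\|u_1-u_2\|_{L^2(Q)}\le \operatorname{Lip}(\mathcal U)\,\|\theta_1-\theta_2\|_{L^2(Q)},\qquad\theta_1,\theta_2\in\mathcal U .$$

Let $\mathcal W(\theta)=\int_Q\theta\cdot v$ be the work done by the force. We prove the following for all $\mu,\lambda,\alpha,T>0$.

- If $n=2$, the constant is finite on the whole control space.
- If $n=3$ and $u_0$ is not constant, then
$$\lim_{W\to\infty}\frac{\log\log\operatorname{Lip}\{\mathcal W(\theta)\le W\}}{\log W}=\frac12 ,\tag{1.1}$$
and, for each $\gamma\in(0,1)$ and all large $K$,
$$\exp(K^{\gamma/4})\le\operatorname{Lip}\{\|\theta\|_{L^2(Q)}\le K\}\le\exp(CK^{1/2}).\tag{1.2}$$

The dimension enters through scaling. At length $\rho$, the cubic term competes with the bi-Laplacian when $|u|\sim1/\rho$, and such a blob has $\int u^2\sim\rho^{n-2}$. The available amount of $\int u^2$ is bounded independently of the force. In three dimensions it still pays for about $1/\rho$ blobs. We construct a flow that produces almost that many, one after another, and uses each to double a perturbation.

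Stability estimates on bounded sets of controls are a standard step in phase field control; see [3] for the Cahn–Hilliard–Oono system and [4, 6] for coupled flows. For a surface Stokes–Cahn–Hilliard system, [10] gives continuous dependence with a constant depending on the two solutions. We know of no earlier lower bound for the growth of such constants with the force. Strong mixing can suppress phase separation [5], and stirring can make the concentration overshoot [11]. Approximate controllability of a Cahn–Hilliard–Navier–Stokes system by a scalar forcing is studied in [7]. Here only the momentum equation is forced.

The construction borrows several ideas. The failure of $L^p$ contractivity for higher order operators is due to Langer and Maz'ya [9], and we amplify it by the tensor power trick. For the approximation of rearrangements by smooth maps, see Brenier and Gangbo [2]. We use the porous medium asymptotics of Aronson and Peletier [1] and a topological version of Smale's horseshoe [13]. The idea of a fluid machine that builds smaller copies of itself comes from Tao's work on an averaged Navier–Stokes equation [14].

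Section 2 proves the upper bounds. Section 3 contains the main result, the three-dimensional lower bound.

## 2 Stability of (P)

Let $\mathcal H$ and $\mathcal V$ be the closures of the solenoidal test fields in $L^2$ and $H^1$, and let $A$ be the Stokes operator. We write $\|\cdot\|_p$ for $L^p$ norms, $\|\cdot\|=\|\cdot\|_2$, and $|z|_s=\|A^{s/2}z\|$. Interpolation gives $\|z\|_3\le C|z|_{1/2}$. We use two assumptions.

**(A1)** $\Omega$ is smooth, bounded and connected, $\mu,\lambda,\alpha,T>0$, $v_0\in\mathcal V$ and $u_0\in H^1(\Omega)$.

**(A2)** $n=3$ and $u_0$ is not constant.

Assumption (A1) is always in force. Constants $C$ may depend on these data, but never on the control.

For each $\theta\in L^2(0,T;\mathcal H)$, problem (P) has a weak solution with

$$v\in L^2(\mathcal V)\cap H^1(\mathcal V^*),\qquad u\in C(H^1)\cap L^2(H^3)\cap H^1((H^1)^*),\qquad w\in L^2(H^1).$$

This is [8, Theorem 2], whose Galerkin proof does not use the sign condition imposed there on the initial data. This regularity justifies the tests below. We write $v=v^\theta+z$, where $\partial_tv^\theta+\mu Av^\theta=\theta$ and $v^\theta(0)=0$.

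### 2.1 A priori estimates

**Lemma 2.1.** *Every weak solution satisfies*

$$\sup_t\|u\|^2+\int_0^T\big(\|u\|_{H^2}^2+\|\nabla (u^2)\|^2+\|z\|_3^2\big)\,dt\le C.\tag{2.1}$$

*Proof.* Testing the phase equation with $u$ gives

$$\tfrac12\tfrac d{dt}\|u\|^2+\alpha\|u\|^2+\|\Delta u\|^2+\tfrac34\|\nabla (u^2)\|^2=\|\nabla u\|^2\le\|u\|\|\Delta u\|,$$

which bounds the terms in $u$. Up to a gradient, the force driving $z$ is $-\lambda\Delta u\nabla u$. Its $L^{3/2}$ norm is at most $C\|u\|_{H^2}^2$. Testing with $A^{-1/2}z$ yields

$$\tfrac12\tfrac d{dt}|z|_{-1/2}^2+\mu|z|_{1/2}^2\le C\|u\|_{H^2}^2|z|_{-1/2},$$

and the bound for $z$ follows. ∎

**Lemma 2.2.** *Every weak solution satisfies*

$$\|u\|_{L^2(H^3)}^2\le C\big(1+\min\{\mathcal W(\theta)^+,\|\theta\|_{L^2(Q)}\}\big).\tag{2.2}$$

*If $v^\theta(T)=0$, then also*

$$\mathcal W(\theta)\le C\big(1+\|\nabla v^\theta\|^2_{L^2(Q)}+\|uv^\theta\|_{L^2(Q)}^2\big).\tag{2.3}$$

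*Proof.* Step 1. With $E(u)=\int_\Omega\frac12|\nabla u|^2+\frac14(u^2-1)^2$, we have

$$\begin{aligned}
\tfrac d{dt}\big(\tfrac12\|v\|^2+\lambda E\big)+\mu\|\nabla v\|^2+\lambda\|\nabla w\|^2+\lambda\alpha\textstyle\int uw&=\textstyle\int\theta\cdot v,\\
\tfrac d{dt}\big(\tfrac12\|z\|^2+\lambda E\big)+\mu\|\nabla z\|^2+\lambda\|\nabla w\|^2+\lambda\alpha\textstyle\int uw&=\lambda\textstyle\int uv^\theta\cdot\nabla w .
\end{aligned}$$

By (2.1), $\int uw=\int(|\nabla u|^2+u^4-u^2)$ is bounded in $L^1(0,T)$. Moreover,

$$\int uv^\theta\cdot\nabla w=\int\Delta u\,v^\theta\cdot\nabla u\le C\|v^\theta\|_3\|u\|_{H^2}^2,\qquad \sup_t\|v^\theta\|_{H^1}\le C\|\theta\|_{L^2(Q)}.$$

Hence $\|\nabla w\|^2_{L^2(Q)}$ is bounded by the right side of (2.2). To obtain (2.3), apply Young's inequality in the second identity and insert the resulting bounds in the first.

Step 2. Put $q=w+u$. It remains to show $\|\nabla\Delta u\|\le C(1+\|\nabla q\|)$. Set

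$$X=\|\nabla u\|_4,\qquad D=\int|\nabla u||\nabla^2u|^2+u^2|\nabla u|^3 .$$

Test $-\Delta\nabla u+3u^2\nabla u=\nabla q$ with $|\nabla u|\nabla u$. The Neumann condition gives $|\partial_{\vec n}|\nabla u|^2|\le C|\nabla u|^2$ on $\partial\Omega$. By the trace inequality, the boundary term is therefore at most $\frac12D+CX^3$. Thus $D\le C(\|\nabla q\|X^2+X^3)$. On the other hand,

$$X^4=-\int u\,\nabla\cdot(|\nabla u|^2\nabla u)\le CD .$$

It follows that $X^2\le C(1+\|\nabla q\|)$. Finally,

$$\|\nabla\Delta u\|^2=-\int\nabla q\cdot\nabla\Delta u-\int\big(3u^2|\Delta u|^2+6u|\nabla u|^2\Delta u\big)\le\|\nabla q\|\|\nabla\Delta u\|+3X^4 .\qquad∎$$

### 2.2 Lipschitz estimates

**Theorem 1.** *Assume (A1). Weak solutions with controls $\theta_1,\theta_2$ satisfy*

$$\|u_1-u_2\|_{C(L^2)\cap L^2(H^2)}+\|v_1-v_2\|_{L^2(L^3)}\le\Lambda\,\|\theta_1-\theta_2\|_{L^2(Q)} .$$

*If $n=2$, one can take $\Lambda=C$. If $n=3$, one can take $\Lambda=\exp(C\sqrt{1+W})$, provided $\min\{\mathcal W(\theta_i)^+,\|\theta_i\|_{L^2(Q)}\}\le W$ for $i=1,2$. In particular, weak solutions are unique.*

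*Proof.* Put $d=u_1-u_2$, $y=v_1-v_2$, and

$$H=1+\|u_1\|_{H^2}^2+\|u_2\|_{H^2}^2,\qquad G=|\nabla u_1|^2+|\nabla u_2|^2 .$$

We have $u_1^3-u_2^3=ad$, where $a=u_1^2+u_1u_2+u_2^2$ satisfies $|\nabla a|^2\le CaG$. Hence $-\int\nabla(ad)\cdot\nabla d\le C\int Gd^2$.

Test the difference equations with $d$ and $A^{-1/2}y$. The two coupling terms are bounded by $CH^{1/2}|y|_{1/2}\|d\|$ and $CH^{1/2}\|d\|_{H^2}|y|_{-1/2}$. For $X=\|d\|^2+|y|_{-1/2}^2$ we obtain

$$X'+c\big(\|d\|_{H^2}^2+|y|_{1/2}^2\big)\le CHX+C\int Gd^2+C\|\theta_1-\theta_2\|^2 .$$

By (2.1), $\int_0^TH\le C$. If $n=2$, Agmon's inequality gives

$$\int Gd^2\le\|G\|_1\|d\|_\infty^2\le CH^{1/2}\|d\|\|d\|_{H^2}.$$

If $n=3$, it gives $\|\nabla u_i\|_\infty^2\le C\|u_i\|_{H^2}\|u_i\|_{H^3}$, so $\int_0^T\|G\|_\infty\le C\sqrt{1+W}$ by (2.1) and (2.2). In both cases Gronwall's inequality completes the proof. ∎

## 3 The lower bound

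**Theorem 2.** *Assume (A1) and (A2), and let $0<\gamma<1$. There is $c>0$ such that, for every sufficiently large $R$, there are solenoidal controls $\theta_1,\theta_2\in C_c^\infty(Q)^3$ with*

$$\mathcal W(\theta_i)\le R^2,\qquad\|\theta_i\|_{L^2(Q)}\le R^4,\qquad\|\theta_i\|_{L^\infty(Q)}\le R^7,$$

*and*

$$\|\theta_1-\theta_2\|_{L^\infty(Q)}\le\exp(-R^\gamma),\qquad\|u_1-u_2\|_{L^2(Q)}\ge c .$$

Theorems 1 and 2 together give (1.1) and (1.2). To prove Theorem 2, we first show that stirring can carry out certain finite-dimensional programs at any small scale. We then design a program that calls rescaled copies of itself.

### 3.1 Study of the rescaled system

Choose the origin in $\Omega\cap\operatorname{supp}\nabla u_0$, so that $u_0$ is nonconstant on every ball $B_\rho$ about it. Fix $\rho_0\le1$ with $B_{8\rho_0}\subset\Omega$ and $2\rho_0^4<T$. Write $B=B_1$. For $0<\rho\le\rho_0$ and $0<\varepsilon\le1$, put

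$$x=\rho y,\quad t=t_0+\varepsilon\rho^4\sigma,\qquad g=\varepsilon^{1/2}\rho\,u,\quad V=\varepsilon\rho^3v^\theta,\quad Z=\varepsilon\rho^3z .$$

The phase equation and (2.1) give

$$\mathcal R[g]:=\partial_\sigma g+(V+Z)\cdot\nabla g+\varepsilon(\Delta^2g+\rho^2\Delta g+\alpha\rho^4g)-\Delta (g^3)=0,\qquad\|Z\|_{L^2(L^3)}\le C\varepsilon^{1/2}.\tag{3.1}$$

A *stirring* of duration $\tau\le1$ is a solenoidal field $V\in C_c^\infty((0,\tau)\times B)^3$. A *solution driven by $V$* is a rescaled state on $[0,\tau]$ whose rescaled $v^\theta$ equals $V$. Statements about such solutions will be uniform in $\rho$, in $t_0$, and in the control used before $t_0$. Any finite succession $\tilde v$ of stirrings, written in the original variables, equals $v^\theta$ for the smooth solenoidal control

$$\theta=\partial_t\tilde v-\mu\Delta\tilde v.\tag{3.2}$$

We call $g$ an *$M$-solution* if

$$\sup_{\sigma\le\tau}\int_{B_3}g^2+\int_0^\tau\!\!\int_{B_3}\big(\varepsilon|\Delta g|^2+|\nabla (g^2)|^2\big)\le M .$$

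The Nash inequality

$$\int_{B_R}g^4\le C\Big(\int_{B_R}|\nabla (g^2)|^2\Big)^{3/5}\Big(\int_{B_R}g^2\Big)^{4/5}+CR^{-3}\Big(\int_{B_R}g^2\Big)^2\tag{3.3}$$

shows that an $M$-solution satisfies

$$\int_0^\tau\!\!\int_{B_3}g^4\le C_M\tau^{2/5}.\tag{3.4}$$

We need one local energy inequality. Let $G$ be smooth. Let $0\le\zeta\le1$ be a cutoff in the rescaled domain, equal to one on a ball containing the spatial supports of $G$ and $V$. Put

$$\chi=\zeta^4,\quad\Sigma=\operatorname{supp}\nabla\zeta,\quad d=g-G,\quad[G]=\|\nabla G\|_\infty^2+\|\Delta(G^2)\|_\infty .$$

Then

$$\begin{aligned}
\frac12\frac d{d\sigma}\int\chi d^2&+\int\chi\Big(\frac\varepsilon2|\Delta d|^2+g^2|\nabla d|^2\Big)\le C(1+[G])\int\chi d^2+\int|\mathcal R[G]\,d|\\
&+C_\zeta\int_\Sigma\Big(g^2+|\nabla\zeta||Z|g^2+(|\nabla\zeta|^2+|\nabla^2\zeta|)g^4\Big),
\end{aligned}\tag{3.5}$$

where $C_\zeta$ depends only on a bound for $\|\zeta\|_{C^3}$.

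To prove this, test $\mathcal R[g]-\mathcal R[G]$ with $\chi d$, noting that $d=g$ on $\Sigma$. Transport contributes $\frac12\int g^2Z\cdot\nabla\chi$ to the right side. The cubic terms contribute

$$-3\int\chi g^2|\nabla d|^2-3\int gd\,\nabla G\cdot\nabla d+\frac34\int d^2\Delta(G^2)+\frac34\int g^4\Delta\chi .$$

For the bi-Laplacian, use $\int f|\nabla d|^2=-\int fd\Delta d+\frac12\int d^2\Delta f$ with $f=\zeta^2|\nabla\zeta|^2$. This gives

$$\int\Delta d\,\Delta(\chi d)\ge\frac34\int\chi|\Delta d|^2-C_\zeta\int_\Sigma g^2.$$

Young's inequality now yields (3.5).

Extend $g$ by zero outside the rescaled domain and define

$$\mathcal M(g)=\sup_{R\ge1}R^{-3}\int_{B_R}g^2 .$$

**Lemma 3.1.** *There are $M_*$ and $\sigma_*\in(0,1]$, independent of $\varepsilon$ and of the stirring, with the following property. If $\mathcal M(g(0))\le25$ and $\tau\le\sigma_*$, then $g$ is an $M_*$-solution and $\mathcal M(g(\sigma))\le M_*$ on $[0,\tau]$.*

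*Proof.* Consider the continuous function

$$\mathcal N(\tau)=\sup_{R\ge1}R^{-3}\Big[\sup_{\sigma\le\tau}\int_{B_R}g^2+\int_0^\tau\!\!\int_{B_R}\big(\varepsilon|\Delta g|^2+|\nabla (g^2)|^2\big)\Big],$$

with integrals restricted to the rescaled domain. By (2.1) the bracket is at most $C\varepsilon/\rho$, so radii $R\ge3\rho_0/\rho$ contribute at most $C$.

For the other radii, use (3.5) with $G=0$ and a cutoff between $B_R$ and $B_{2R}$. We have $|\nabla\zeta||Z|g^2\le CR^{-2}g^4+|Z|^2$ and $\int_{B_{2R}}|Z|^2\le CR\|Z\|_3^2$. By (3.3),

$$R^{-5}\int_0^\tau\!\!\int_{B_{2R}}g^4\le C\tau^{2/5}\mathcal N^{7/5}+C\tau\mathcal N^2 .$$

Hence $\mathcal N\le C+C\tau^{2/5}(1+\mathcal N^2)$. Since $\mathcal N(0)\le25$, the claim follows by continuity. ∎

Below, $\|\cdot\|_{(r)}$ denotes the norm of $L^2(B_r)$.

**Lemma 3.2.** *The following hold uniformly over $M$-solutions.*

*(a) If $V$ and the smooth function $G$ are supported in $B_r$, and $r<r'<1$, then*

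$$\|g(\tau)-G(\tau)\|_{(r)}\le Ce^{C\int_0^\tau[G]}\Big(\|g(0)-G(0)\|_{(r')}+\int_0^\tau\|\mathcal R[G]\|+C_{M,r,r'}\,\tau^{1/10}\Big).$$

*(b) Let $\psi\in L^2(B)$ vanish on $B_r$, where $0\le r<1$. Then $\int_B\psi\,(g(\tau)-g(0))\to0$ as $\tau\to0$, uniformly in $\varepsilon$ and in stirrings supported in $B_r$. For $r=0$ this means $V=0$.*

*(c) If $V=0$, then $\|g(\tau)\|_{H^1(B)}\le C_{M,\varepsilon,\tau}$.*

*Proof.* (a) Use (3.5) with a cutoff between $B_r$ and $B_{r'}$. By (3.1) and (3.4), the last term has time integral at most $C_{M,r,r'}\tau^{1/5}$. Apply Gronwall's inequality.

(b) If $\psi$ is smooth and compactly supported in $B\setminus\overline{B_r}$, then (3.1) and (3.4) bound the integral by $C_{M,\psi}\tau^{1/4}$. The general case follows by density.

(c) Here constants may depend on $M$ and $\varepsilon$. Take a cutoff $\zeta$ between $B$ and $B_2$, and put

$$q=-\varepsilon\Delta g+g^3,\qquad \mathcal E=\int\zeta^6\Big(\frac\varepsilon2|\nabla g|^2+\frac14g^4\Big),\qquad\varphi=\zeta^6q-\varepsilon\nabla(\zeta^6)\cdot\nabla g .$$

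Then

$$\mathcal E'=-\int(\nabla q-Zg-\varepsilon\rho^2\nabla g)\cdot\nabla\varphi-\varepsilon\alpha\rho^4\int g\varphi ,$$

and $|\nabla\varphi-\zeta^6\nabla q|\le C\zeta^3(\zeta^2|q|+|\nabla g|+|\nabla^2g|)$. With all norms taken on $B_2$, the Hölder and Sobolev inequalities give

$$\|\zeta^2q\|\le\|\zeta^3q\|_6^{3/5}\|q\|_1^{2/5},\qquad\|\zeta^3q\|_6\le C(\|\zeta^3\nabla q\|+\|\zeta^2q\|).$$

So $\|\zeta^2q\|\le\eta\|\zeta^3\nabla q\|+C_\eta\|q\|_1$ for every $\eta>0$. Also

$$\|q\|_1^2\le C(\|\Delta g\|^2+\|g\|^2\|g\|_4^4),\qquad\|\zeta^3Zg\|^2\le C\|Z\|_3^2(1+\mathcal E).$$

Therefore

$$\mathcal E'\le C\|Z\|_3^2(1+\mathcal E)+C\big(\|g\|_{H^2(B_2)}^2+\|g\|_4^4\big).$$

The time integrals of $\mathcal E$, of $\|Z\|_3^2$ and of the last term are bounded. Apply Gronwall's inequality from a time at which $\mathcal E\le C/\tau$. ∎

### 3.2 Realization of programs by stirring

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized measure. Denote by $L_t$, $P_t$ and $P_t^\omega$ the solution operators on $\mathbb T$ of

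$$H_t=-H_{xxxx},\qquad H_t=(H^3)_{xx},\qquad H_t=-\omega H_{xxxx}+(H^3)_{xx},$$

respectively. The porous medium flow $P_t$ is well posed for bounded data of either sign. It is an $L^1$ contraction and does not increase $L^p$ norms [16]. For $\omega>0$, the flow $P_t^\omega$ is global and smooth for smooth data [15].

For smooth $h$, put $H=P_t^\omega h$ and $d=H-P_th$. Monotonicity of the cube gives $\frac12\frac d{dt}\|d\|_{H^{-1}}^2\le\omega\|H_{xx}\|\|d\|$. Since $\omega\int_0^t\|H_{xx}\|^2\le\|h\|^2$ and $\|d\|\le2\|h\|$, we get

$$\|P_t^\omega h-P_th\|_{H^{-1}}^2\le C\sqrt{\omega t}\,\|h\|^2.\tag{3.6}$$

All partitions below are finite and measurable. Given a partition $(D_j)$ of $B$ and functions $h=(h_j)$ on $\mathbb T$, write

$$h^\ell(y)=\sum_j1_{D_j}(y)\,h_j(\ell y_1).$$

**Lemma 3.3.** *Fix $M$ and $\delta\in(0,1)$. In each of the following cases there is $r<1$ such that all $M$-solutions satisfy*

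$$\|g(\tau)-h_{\rm out}\|_{(1-\delta)}\le C_0\|g(0)-h_{\rm in}\|_{(r)}+\delta .$$

*(a) The function $h_{\rm in}$ ranges over a compact subset of $L^2(B)$, and $h_{\rm out}=h_{\rm in}\circ\Phi_s^{-1}$. Here $\Phi_s$ is the time-one map of $sV_*$, for a fixed stirring $V_*$ of duration one and $s\in[0,1]$. The solution is driven by $s\tau^{-1}V_*(\sigma/\tau)$, with $\tau$ sufficiently small.*

*(b) The $h_j$ range over a bounded subset of a finite-dimensional subspace of $L^\infty(\mathbb T)$, and $h_{\rm in}=h^\ell$, $h_{\rm out}=(L_th)^\ell$. Here $V=0$, the numbers $t,\varepsilon$ are fixed, $\ell$ is sufficiently large and $\tau=t/(\varepsilon\ell^4)$.*

*(c) The $h_j$ are as in (b) and smooth, and $h_{\rm in}=h^\ell$, $h_{\rm out}=(P_t^\omega h)^\ell$. Here $V=0$, the numbers $t,\omega$ are fixed, $\varepsilon$ is sufficiently small, $\ell=\sqrt{\omega/\varepsilon}$ and $\tau=t/\ell^2$.*

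*In (a) and (b), $C_0$ depends only on the data. In (c) it also depends on $t$, $\omega$ and the set of profiles, but not on $\delta$ or $\varepsilon$.*

*Proof.* We apply Lemma 3.2(a) on a ball containing $B_{1-\delta}$ and the relevant supports.

(a) By compactness and density, it suffices to treat finitely many $h_{\rm in}\in C_c^\infty(B)$. Let $G$ be $h_{\rm in}$ transported by $V$. Then $\int[G]=O(\tau)$ and $\int\|\mathcal R[G]\|=O(\tau^{1/2})$.

(b) For $\ell\ge1$ we have $\|h_j(\ell y_1)\|_{L^2(B)}\le C\|h_j\|$. We may therefore assume that the $h_j$ are trigonometric polynomials of bounded degree. Choose $\zeta_j\in C_c^\infty(B;[0,1])$ with disjoint supports, such that $\zeta_j=1_{D_j}$ outside a set $\Xi$ of small measure. Take

$$G=\sum_j\zeta_j(y)\,(L_{\varepsilon\ell^4\sigma}h_j)(\ell y_1).$$

The terms of order $\ell^4$ in $\mathcal R[G]$ cancel. Thus $\mathcal R[G]=O(\ell^3+\ell|Z|)$ and $[G]=O(\ell^2)$, and both time integrals tend to zero.

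(c) Take $G=\sum_j\zeta_j(y)H_j(\ell^2\sigma,\ell y_1)$, where $H_j(t)=P_t^\omega h_j$. Then

$$\mathcal R[G]=\ell^2\sum_j(\zeta_j-\zeta_j^3)(H_j^3)_{xx}+O(\ell+\ell|Z|).$$

By (3.1), as $\varepsilon\to0$,

$$\int_0^\tau\|\mathcal R[G]\|\le C_1|\Xi|^{1/2}+o(1),\qquad\int_0^\tau[G]\le C_1+o(1),$$

with $C_1$ independent of the cutoffs. Choose first $|\Xi|$ and then $\varepsilon$ small. ∎

We also use the following known fact (cf. [2]).

**(R)** *If two partitions of $B$ have the same volumes, then the flow of some stirring maps the first onto the second, up to a set of arbitrarily small measure.*

Here is a short proof. Approximate both partitions by unions of grid cubes. Since adjacent transpositions generate all permutations, it suffices to exchange two cubes with a common face, which a half-turn of their union does. In the rectangular cross-section, take a smooth, centrally symmetric convex set that almost fills the rectangle. The square of its gauge is a Hamiltonian whose orbits have a common period, and its half-period map is $y'\mapsto-y'$. Cut it off near the centre, near the boundary and in the third variable.

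A *system of weights* is a finite family of nonnegative measurable functions with positive integrals and sum one. Write $\langle g\rangle_\psi=\int\psi g/\int\psi$, and $\langle g\rangle_E$ when $\psi=1_E$. We say that $g$ is *$\delta$-close* to $h$ if $\|g-h\|_{(1-\delta)}\le\delta$. For functions bounded in $L^2(B)$, this makes weighted averages close, uniformly over weights with a given integral.

**Lemma 3.4.** *Let $(\psi_i)$ and $(\phi_i)$ be systems of weights on $B$ with $\int\psi_i=\int\phi_i$. For every $M,\varepsilon,\delta$ there is a stirring of duration $\tau\le\delta$ such that, for every $M$-solution driven by it, $g(\tau)$ is $\delta$-close to $\sum_i\langle g(0)\rangle_{\psi_i}\phi_i$.*

*Proof.* Replacing the $\phi_i$ by their averages on a fine partition $(D_j)$, we may assume $\phi_i=\sum_j\phi_{ij}1_{D_j}$. Let $\delta'$ be small.

First wait for a short time with $V=0$. By Lemma 3.2(b), the $\psi_i$-averages change by at most $\delta'$. By Lemma 3.2(c), the state now lies in a fixed compact subset of $L^2(B)$. So there is one partition $(Q_k)$ such that every such state is within $\delta'$ of its piecewise average $\bar g=\sum_ka_k1_{Q_k}$. Define

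$$m_{kj}=|D_j|\sum_i\phi_{ij}\langle1_{Q_k}\rangle_{\psi_i}.$$

Then $\sum_km_{kj}=|D_j|$ and $\sum_jm_{kj}=|Q_k|$. Let $h_j$ take the value $a_k$ on an arc of $\mathbb T$ of measure $m_{kj}/|D_j|$. Its mean is $\sum_i\phi_{ij}\langle\bar g\rangle_{\psi_i}$. Choose $t$ so large that each $L_th_j$ is uniformly within $\delta'$ of its mean.

Take $\ell$ large. The set on which $h^\ell$ carries the label $k$ has measure $|Q_k|+o(1)$. By (R) and Lemma 3.3(a), a fast stirring brings the state within $C\delta'$ of $h^\ell$ on the ball $B_r$ required by Lemma 3.3(b). Then wait as in that lemma. The total error is at most $C\delta'$, with $C$ depending only on the data and the weights. ∎

A *list* is a finite family of *cells* $(m_i,\xi_i)$, each with a volume $m_i>0$ and a value $\xi_i\in\mathbb R$. An *operation* is specified by:

- a selection of cells, of total volume $m$;
- systems of weights $(\phi_i)$ and $(\psi_j)$ on $\mathbb T$, with $m\int\phi_i=m_i$ for the selected cells;
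- an operator $S=L_t$ or $S=P_t$, with $t\ge0$.

It replaces the selected cells by the cells

$$\Big(m\int\psi_j,\ \Big\langle S\Big(\sum_i\xi_i\phi_i\Big)\Big\rangle_{\psi_j}\Big).$$

With $t=0$ we can split a cell, or merge cells and average their values. A *program* is a finite sequence of operations, chosen independently of the values. It defines a continuous map $\xi\mapsto\Pi(\xi)$ and preserves total volume. It is *linear* if it uses only $L_t$. Multiplying all volumes by a common factor does not change $\Pi$.

**Proposition 3.5.** *Let $\Pi$ be a program, and let $(E_i)$, $(E'_j)$ be partitions of $B$ with its input and output volumes. For all $M,\delta$ there is $\varepsilon_0>0$ with the following property. For each $\varepsilon\le\varepsilon_0$ there is a stirring of duration at most $\delta$ such that every $M$-solution driven by it ends $\delta$-close to*

$$\sum_j\Pi_j(\xi)1_{E'_j},\qquad\xi_i=\langle g(0)\rangle_{E_i}.$$

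*For a linear program one can take $\varepsilon_0=1$.*

*Proof.* At each stage we represent the list by the averages of $g$ against a system of weights on $B$. These averages stay in a bounded set. By uniform continuity, it suffices to realize one operation with arbitrarily small error in the averages.

If $S=P_t$, first mollify the $\phi_i$ and $\psi_j$, and then replace $P_t$ by $P_t^\omega$ with $\omega$ small. By $L^1$ contraction and (3.6), the output changes arbitrarily little.

Partition $B$ into a set $D_0$ of volume $m$ and sets $D_j$ for the unselected cells. Put $h_0=\sum\xi_i\phi_i$, and let the other $h_j$ be the constant values of those cells. As $\ell\to\infty$, the weights $1_{D_0}\phi_i(\ell y_1)$ and $1_{D_j}$ have the required integrals up to $o(1)$. We make the integrals exact by multiplying these weights by a factor $1-o(1)$ and adding nonnegative constants of size $o(1)$. We treat the output weights in the same way.

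Lemma 3.4 applies for any $\varepsilon$ and $\ell$, and brings $g$ as close to $h^\ell$ as this correction allows. If $t>0$, Lemma 3.3(b) or (c) then brings it close to $(Sh)^\ell$. By periodic averaging, its averages against the output weights are close to the output values. Only case (c) restricts $\varepsilon$. After the last operation, apply Lemma 3.4 with target weights $1_{E'_j}$. ∎

### 3.3 Amplification, regulation and folding

The next programs may use a *filler* cell of value zero and sufficiently large volume. Unwanted output cells stay in the list and are never selected again. Call $(\nu,\Gamma)$ *available* if a linear program produces $(\nu,\Gamma\xi)$ from $(1,\xi)$ and filler. If the filler has value $c$ instead, the output value is $c+\Gamma(\xi-c)$, because operations preserve constants.

**Lemma 3.6.** *Let $1<p<3$, $p\neq2$. There is $c_p>0$ such that $(\nu,\Gamma)$ is available whenever $|\Gamma|\le c_p\nu^{-1/p}$, provided $\nu\le1$ if $p>2$ and $\nu\ge1$ if $p<2$. For $p>2$, the volume of filler needed is bounded in terms of $p$.*

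*Proof.* Step 1: some $L_t$ is not an $L^p$ contraction (cf. [9]). It suffices to make $\mathcal I(h)=\int|h|^{p-2}hh''''\,dx$ negative. Take a smooth periodic $h$ equal to $x$ near zero, and a small $f\in C_c^\infty(1,2)$. For small $\eta>0$,

$$\mathcal I\big(h+\eta f(\cdot/\eta)\big)=\mathcal I(h)+\eta^{p-3}\int_1^2(x+f)^{p-1}f''''\,dx .$$

To first order in $f$, the last integral is $(p-1)(p-2)(p-3)(p-4)\int x^{p-5}f$. Choose $f$ to make the integral negative, and let $\eta\to0$.

Step 2. Averaging $L_t$ over a large number $d$ of equal arcs gives an operation on $d$ equal cells. Its matrix $\mathsf T$ has $\ell^p$ norm $\Lambda>1$. Its row and column sums equal one, so it must have a negative entry. Thus $(1,-\Gamma_-)$ is available for some $\Gamma_->0$.

Choose $\mathsf a,\mathsf b$ with $\|\mathsf a\|_p=\|\mathsf b\|_{p'}=1$ and $\mathsf b\cdot\mathsf T\mathsf a=\Lambda$. The tensor power $\mathsf T^{\otimes k}$ is a linear program on $d^k$ equal cells, obtained by applying $\mathsf T$ along each coordinate. The vectors $\mathsf a^{\otimes k}$ and $\mathsf b^{\otimes k}$ each take at most $(k+1)^d$ values. Hence they have level sets $E$ and $F$ with

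$$|1_F\cdot\mathsf T^{\otimes k}1_E|\ge\Lambda^k(k+1)^{-2d}\,|E|^{1/p}|F|^{1/p'} .$$

Split the input among the cells of $E$, put filler in the others, and merge the outputs in $F$. For large $k$, this gives an available pair with $|\Gamma_0|\nu_0^{1/p}>1$, where $\nu_0=|F|/|E|$. Applying the program twice, we may assume $\Gamma_0>0$.

Step 3. Operations do not increase $\sum m_i\xi_i^2$, so $\Gamma_0\nu_0^{1/2}\le1$. Therefore $\nu_0<1$ if $p>2$, and $\nu_0>1$ if $p<2$. All powers $(\nu_0^k,\Gamma_0^k)$, $k\ge0$, are available. Choose the one with the least volume $\nu_0^k\ge\nu$. Discard the excess volume, change the sign if necessary, and reduce the gain by replacing part of the cell with filler. For $p>2$, the filler used by the successive powers forms a convergent geometric series. ∎

In particular, let $h_1,h_2\in L^\infty(\mathbb T)$. From cells $(\frac13,\xi_1)$, $(\frac13,\xi_2)$ and filler, we can *load* the profile $\xi_1h_1+\xi_2h_2$ into an operation whose volume $m_0>0$ depends only on $h_1,h_2$. To do so, take $\Gamma>\sup(|h_1|+|h_2|)$ and produce small cells with values $\pm\Gamma\xi_i$. Give them the weights $h_i^\pm/\Gamma$, and give the remaining weight to filler.

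Let $Y$ be the positive solution of $(Y^3)''=-Y/2$ on $(0,\pi)$ with $Y(0)=Y(\pi)=0$. We use the following case of the theorem of Aronson and Peletier [1]. *If $H$ solves $H_t=(H^3)_{xx}$ on $(0,\pi)$ with zero boundary values and $H(0,x)=\sin x$, then $t^{1/2}H(t,x)/Y(x)\to1$ uniformly on $(0,\pi)$ as $t\to\infty$.*

Extend $Y$ to an odd function on $\mathbb T$, where it solves the same equation. Since $Y^3$ is concave on $(0,\pi)$ with bounded second derivative, $Y(x)/x^{1/3}$ has a positive limit at zero.

**Lemma 3.7.** *(a) For some $m_1>0$, a program produces $(m_1,\varrho(b))$ from $(1,b)$ and filler, where*

$$\varrho(b)=b\sqrt{2/(1+b^2)},\qquad\varrho(1)=1,\qquad\varrho'(1)=\tfrac12 .$$

*(b) Let $L\ge1$. For all sufficiently small $\delta>0$, a program produces $(1,\Psi(a,b))$ from $(1,a)$, $(1,b)$ and filler, where*

$$\Psi(0,1)>L\delta,\qquad\Psi(\pm\delta,1)<-L\delta .$$

*Proof.* (a) Load $bY$. We have $P_1(bY)=b(1+b^2)^{-1/2}Y$. Average over $(0,\pi)$ and adjust the constant factor by Lemma 3.6.

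(b) By symmetry, $P_t\sin$ is the odd extension of the solution $H$ above. Fix $t$ so large that $U=P_t\sin$ satisfies

$$|U(x)-k_0x^{1/3}|\le\tfrac1{100}k_0|x|^{1/3}$$

near zero, for some $k_0>0$. Load $b\sin x+a\cos x$ and apply $P_t$. Let $\xi_+$ and $\xi_-$ be the averages over $(0,\delta)$ and $(-\delta,0)$.

For $b=1$ and $|a|\le\delta$, the loaded profile is $\sin(x+a)+O(\delta^2)$. By $L^1$ contraction, $\xi_\pm$ differ by $O(\delta)$ from the corresponding averages of $U(x+a)$. So, for small $\delta$, the quantity

$$\Theta=\frac{\xi_+-\xi_-}{k_0\delta^{1/3}}$$

is within $\frac1{10}$ of $\frac32$ when $a=0$. When $a=\pm\delta$, it is within $\frac1{10}$ of $\frac34(2^{4/3}-2)<\frac25$.

The cells carrying $\xi_\pm$ have volume $m_0\delta/2\pi$. By Lemma 3.6 with $p=\frac74$, they can be enlarged to volume $\frac13$ with any gain of modulus at most $c\delta^{4/7}$. Since $\frac23>\frac47$, for small $\delta$ we can produce cells of volume $\frac13$ with values $\pm9L\delta^{2/3}\xi_\pm/k_0$. An unused third of $(1,b)$ gives $(\frac13,-9L\delta b)$. Merging these three cells yields $\Psi=3L\delta(\Theta-b)$, which satisfies the stated inequalities. ∎

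### 3.4 Proof of Theorem 2

**Step 1: the programs.** Fix $\gamma<\gamma'<1$ and $2<p<3-\gamma'$. Take $\kappa<\frac14$ small and put $N=\lceil\kappa^{-\gamma'}\rceil$. We require

$$N\le1/\kappa,\qquad8\kappa^2M_*\le25,\qquad(2N\kappa^3/m_1,\,1/\kappa)\text{ and }(\kappa^3,\,2/\kappa)\text{ available}.$$

Lemma 3.6 allows this because $3-\gamma'>p$. Apply Lemma 3.7(b) with $L=\kappa^{-2}$, choosing $\delta$ so small that $a_*:=L\delta\le\frac13$.

The initial list consists of a *signal* $(1,a)$, *fuel* $(2N,b)$ and filler $(m_f,c)$, with $m_f$ to be chosen. We define programs $\Pi_1^\downarrow,\Pi_1^\uparrow,\dots,\Pi_N^\downarrow,\Pi_N^\uparrow$, describing their action for $c=0$.

- The program $\Pi_1^\downarrow$ first converts half of the fuel into $N$ cells $(2N\kappa^3,\varrho(b)/\kappa)$, using Lemmas 3.7(a) and 3.6.
- Each $\Pi_i^\downarrow$ converts the current signal $(1,a)$ into $(\kappa^3,2a/\kappa)$ and splits off filler of volume $\kappa^3m_f$. These two cells and the $i$-th new fuel cell form the $i$-th *copy*.
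- Between $\Pi_i^\downarrow$ and $\Pi_i^\uparrow$, the values in the copy may change arbitrarily. Write $a'/\kappa$ for its new signal value.
- The program $\Pi_i^\uparrow$ dilutes this signal with filler to $(1,\kappa^2a')$. It then applies Lemma 3.7(b), with one unit of the remaining fuel, to produce the next signal. The other two cells of the copy are not used again.

Suppose that initially

$$|b-1|\le\eta_1,\qquad|c|\le\eta_2,\tag{3.7}$$

and that all values are perturbed by at most $\eta_3$ before and after each program. We can choose $\eta_1$, then $\eta_2$, then $\eta_3$ in $(0,1)$ so that the following hold.

1. The fuel and filler values of each copy, multiplied by $\kappa$, satisfy (3.7). The unused filler has value of modulus at most one.
2. If $|a|\le a_*$, the signal value of the copy, multiplied by $\kappa$, is within $a_*$ of $2a$.
3. The next signal is greater than $a_*$ if $a'=0$, and less than $-a_*$ if $a'=\pm a_*$.

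Indeed, for $c=0$, small $\eta_1$ and no perturbations, these conditions hold strictly by Lemma 3.7. Here we use $|\varrho'(1)|<1$. They persist by continuity and because $\kappa\eta_2<\eta_2$. Note that the unused fuel and filler never depend on the signal or on discarded cells.

These choices do not depend on $m_f$. Take $m_f\ge2/\eta_2$ so large that unused filler always makes up at least half of the total volume. This is possible because $N\kappa^3\le\frac1{16}$.

**Step 2: the stirrings.** Normalize the total volume to $|B|$. Partition $B$ into sets $E_1,E_2,E_3$ for signal, fuel and filler. Let $E_1$ be half of a ball $B'\Subset B$ centred at the origin, and let $E_2$ be disjoint from $B'$.

Fix an output partition for each program, to serve also as the input partition of the next. After $\Pi_i^\downarrow$, place the copy on $\kappa E_1,\kappa E_2,\kappa E_3$, and let the unused filler cover $B_{1/2}\setminus B_\kappa$. After $\Pi_i^\uparrow$, place the signal on $E_1$.

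Choose $\tau_0$ with $5N\tau_0\le\sigma_*$. By Lemma 3.2(b), we may take it so small that a stirring supported in $B_\kappa$, of duration at most $4N\tau_0$, changes the averages of an $M_*$-solution on the cells outside $B_\kappa$ by at most $\eta_3$.

Proposition 3.5, with $M=M_*$, gives one value of $\varepsilon$ and $2N$ stirrings of duration at most $\tau_0$ that realize the programs. We make the errors at most $\eta_3$ in the cell averages and at most $\frac12\kappa^{1/2}$ in $L^2(B_{1/2})$.

Define stirrings $V_k$ recursively. Let $V_0$ have duration zero. The stirring $V_k$ performs, for $i=1,\dots,N$, the following in order:

$$\text{the stirring for }\Pi_i^\downarrow,\qquad\kappa^{-3}V_{k-1}(\sigma/\kappa^4,y/\kappa),\qquad\text{the stirring for }\Pi_i^\uparrow .$$

Its duration satisfies $T_k\le2N\tau_0+N\kappa^4T_{k-1}$, so $T_k\le4N\tau_0$ for all $k$.

**Step 3: the horseshoe.** A continuous function on a compact interval *crosses* if it takes a value $\ge a_*$ and a value $\le-a_*$. Let $g^s$, $s\in I$, be solutions driven by $V_k$, continuous in $s$ with values in $C(L^2)$. Call the family *ready* if:

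- $\mathcal M(g^s(0))\le25$ for all $s$;
- $b=\langle g^s(0)\rangle_{E_2}$ and $c=\langle g^s(0)\rangle_{E_3}$ satisfy (3.7) for all $s$;
- $s\mapsto\langle g^s(0)\rangle_{E_1}$ crosses on $I$.

Set $N_0=0$ and $N_k=N(N_{k-1}+1)$.

*Claim. For a ready family there is a subinterval $I'$, with $|I'|\le2^{-N_k}|I|$, on which $\langle g^s(T_k)\rangle_{E_1}$ crosses. For $s\in I'$, the state is an $M_*$-solution at the relevant scale during every recursive call.*

The case $k=0$ is trivial. Let $k\ge1$. By Lemma 3.1, each $g^s$ is an $M_*$-solution with $\mathcal M\le M_*$ throughout. Its cell averages therefore evolve as in Step 1.

Suppose that the signal crosses at the start of round $i$. Pass to a subinterval on which it stays in $[-a_*,a_*]$ and attains both endpoint values. After $\Pi_i^\downarrow$, the state rescaled with $\kappa\rho$ in place of $\rho$ is $\tilde g(y)=\kappa g(\kappa y)$. Thus

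$$\mathcal M(\tilde g)=\kappa^2\sup_{r\ge\kappa}r^{-3}\int_{B_r}g^2 .$$

Radii $r\ge\frac12$ contribute at most $8\kappa^2M_*\le25$. On $B_{1/2}$, the state is within $\frac12\kappa^{1/2}$ in $L^2$ of a function bounded by $2/\kappa$. So the other radii contribute at most $(2|B|^{1/2}+\frac12)^2<25$. By properties 1 and 2, the family $\tilde g^s$ is ready.

By induction, after the recursive call the value $a'$ crosses on an interval shorter by a factor of at least $2^{N_{k-1}}$. This interval contains points $s_1<s_2<s_3$ with $|a'(s_1)|=|a'(s_3)|=a_*$ and $a'(s_2)=0$. By property 3, the next signal crosses on both $[s_1,s_2]$ and $[s_2,s_3]$. Keep the shorter interval. After $N$ rounds the claim follows.

**Step 4: a ready family from $u_0$.** For this step, rescale with $t_0=0$, $\rho=\rho_0$, and $1$ in place of $\varepsilon$. By (2.1), all states are $M$-solutions for a fixed $M$. By (A2), we can split $B$ into two sets of equal volume on which $g(0)$ has different averages $\xi$ and $\xi'$. Use the second set as filler.

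Let $r$ be small and put $q=\varepsilon^{-1/2}/r$, with $\varepsilon$ from Step 2. We want a profile equal to

$$-2a_*q\text{ on }rE_1,\qquad2a_*q\text{ on }r(B'\setminus E_1),\qquad q\text{ on }rE_2,\qquad\xi'\text{ elsewhere in }B_{1/2}.$$

This requires gains $O(1/r)$ on volumes comparable to $r^3$. By Lemma 3.6, a linear program produces these cells from input and filler of volume $O(r^{3-p})$. So the program exists for small $r$, and Proposition 3.5 realizes it as accurately as we wish.

Let $V_*$ be a stirring supported in $rB'$ that rotates all but a thin outer shell through the angle $\pi$, exchanging the two halves. After the program, run $sV_*$ quickly as in Lemma 3.3(a), for $s\in[0,1]$. Keep the total duration below one.

Now rescale with $\varepsilon$ and $\rho_1=r\rho_0$, which replaces $g$ by $q^{-1}g(r\,\cdot)$. Up to errors that we may make arbitrarily small:

- the signal is $-2a_*$ for $s=0$ and $2a_*$ for $s=1$;
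- the fuel average is $1$;
- the filler average has modulus at most $1/m_f+O(r)$.

The bound $\mathcal M\le25$ follows as in Step 3, with (2.1) controlling the large radii. So, for small fixed $r$, we have a ready family that does not depend on $k$. Continuity in $s$ follows from Theorem 1.

**Step 5: conclusion.** Continue with $V_k$ at scale $\rho_1$, and stop stirring afterwards. All this happens before time $2\rho_0^4<T$. By (3.2), the controls have the form

$$\theta_k^s=\theta_k^0+s\theta_*,$$

where $\theta_*\in C_c^\infty(Q)^3$ is independent of $k$. For $k\ge1$, Step 3 gives $s,s'\in I'$ with $|s-s'|\le2^{-N^k}$ whose final signals differ by at least $2a_*$. By Lemmas 3.1 and 3.2(b), the signals still differ by at least $a_*$ during a further time interval whose length is independent of $k$. Hence

$$\|\theta_k^s-\theta_k^{s'}\|_{L^\infty(Q)}\le C\,2^{-\kappa^{-\gamma'k}},\qquad\|u^s-u^{s'}\|_{L^2(Q)}\ge c>0 .$$

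Here and below, constants may depend on $\gamma$ but not on $k$.

It remains to bound the controls. At scale $\rho=\rho_1\kappa^j$, $0\le j<k$, each of the $2N$ fixed stirrings is used $N^j\le\kappa^{-j}$ times. One use lasts at most $\rho^4$ and is supported in $B_\rho$. During it,

$$|v^\theta|\le C\rho^{-3},\qquad|\nabla v^\theta|\le C\rho^{-4},\qquad|\theta|\le C\rho^{-7},\qquad\int_{B_\rho}u^2\le C\rho ,$$

where the last bound comes from the claim in Step 3. One use therefore contributes at most $C\rho^{-1}$ to the right side of (2.3), and at most $C\rho^{-7}$ to $\|\theta\|^2_{L^2(Q)}$. Summing over $j$, both controls satisfy

$$\mathcal W(\theta)\le(C\kappa^{-k})^2,\qquad\|\theta\|_{L^2(Q)}\le(C\kappa^{-k})^4,\qquad\|\theta\|_{L^\infty(Q)}\le(C\kappa^{-k})^7 .$$

Take the largest $k$ with $C\kappa^{-k}\le R$. Since $\gamma'>\gamma$, the theorem follows for large $R$. ∎

**Remark.** Both parts of (A2) are needed. Theorem 1 excludes $n=2$. If $u_0$ is constant, then $u=e^{-\alpha t}u_0$ for every control. Since the states in Theorem 2 are a fixed distance apart, the theorem also rules out Hölder estimates whose constants grow polynomially in $K$ or in the size of the box constraints.

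## Future scope

The exponent $1/2$ in (1.1) is sharp in terms of the work. The exact exponent in terms of $K$ is not determined here, and (1.2) places it between $1/4$ and $1/2$. The controls in Theorem 2 are admissible for sufficiently large boxes, but we do not claim that they minimize $J$. It remains open whether comparable sensitivity occurs at optimal controls.

## References

1. D. G. Aronson, L. A. Peletier, Large time behaviour of solutions of the porous medium equation in bounded domains. J. Differential Equations 39 (1981), 378–412.
2. Y. Brenier, W. Gangbo, $L^p$ approximation of maps by diffeomorphisms. Calc. Var. Partial Differential Equations 16 (2003), 147–164.
3. P. Colli, G. Gilardi, E. Rocca, J. Sprekels, Well-posedness and optimal control for a Cahn–Hilliard–Oono system with control in the mass term. Discrete Contin. Dyn. Syst. Ser. S 15 (2022), 2135–2172.
4. P. Colli, G. Gilardi, A. Signori, J. Sprekels, Optimal velocity control of a Brinkman–Cahn–Hilliard system with curvature effects. arXiv:2601.05820.
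5. Y. Feng, Y. Feng, G. Iyer, J.-L. Thiffeault, Phase separation in the advective Cahn–Hilliard equation. J. Nonlinear Sci. 30 (2020), 2821–2845.
6. S. Frigeri, E. Rocca, J. Sprekels, Optimal distributed control of a nonlocal Cahn–Hilliard/Navier–Stokes system in two dimensions. SIAM J. Control Optim. 54 (2016), 221–250.
7. V. Hernández-Santamaría, S. Majumdar, Y. Wu-Zhang, Global strong solutions of the three-dimensional Cahn–Hilliard–Navier–Stokes system via finite-dimensional scalar forcing. arXiv:2610.40898.
8. A. Kundu, An optimal control problem for Stokes–Cahn–Hilliard–Oono equations with regular potential. arXiv:2605.09207.
9. M. Langer, V. Maz'ya, On $L^p$-contractivity of semigroups generated by linear partial differential operators. J. Funct. Anal. 164 (1999), 73–109.
10. M. Olshanskii, M. Shakipov, Surface Stokes–Cahn–Hilliard system: analysis and structure-preserving discretization. arXiv:2610.06552.
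11. L. Ó Náraigh, J.-L. Thiffeault, Bubbles and filaments: stirring a Cahn–Hilliard fluid. Phys. Rev. E 75 (2007), 016216.
12. Y. Oono, S. Puri, Computationally efficient modeling of ordering of quenched phases. Phys. Rev. Lett. 58 (1987), 836–839.
13. S. Smale, Differentiable dynamical systems. Bull. Amer. Math. Soc. 73 (1967), 747–817.
14. T. Tao, Finite time blowup for an averaged three-dimensional Navier–Stokes equation. J. Amer. Math. Soc. 29 (2016), 601–674.
15. R. Temam, Infinite-Dimensional Dynamical Systems in Mechanics and Physics, 2nd ed. Springer, 1997.
16. J. L. Vázquez, The Porous Medium Equation: Mathematical Theory. Oxford University Press, 2007.
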